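\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\tc}{\tilde c}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Stable phase retrieval from a single LCT]{Stable phase retrieval from a single linear canonical transform in Gaussian shift-invariant spaces}
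\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A complex signal in a Gaussian shift-invariant space is determined neither by its modulus nor by the modulus of its Fourier transform, and its stable recovery has relied on redundant short-time measurements. We determine, in every dimension, exactly when the modulus of one nondegenerate linear canonical transform (LCT) is enough. The answer is a finite arithmetic condition on the theta functions of an associated complex torus. For Fresnel propagation of linear, square and hexagonal arrays it holds precisely below half the Talbot distance, whatever the width of the Gaussian. For suitable astigmatic transforms it holds at every strength, and one intensity then determines every finite incoherent mixture. We next prove that uniqueness always implies stability: the intensity difference of any two signals is equivalent, in every $L^p$ norm, to an explicitly weighted difference of their correlation matrices. This estimate needs no anchor points, and it holds in regimes where the corresponding linear estimate is false. It yields anchor-point bounds with optimal dependence on the number and spacing of the anchors, and Lipschitz recovery from finitely many noisy samples. We also find the exact range of parameters in which one frequency channel of the short-time LCT determines the signal.
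\end{abstract}
\maketitle

\section{Introduction}

In phase retrieval one observes the modulus of a linear transform of an unknown function $f$ and asks for $f$ up to a unimodular constant. The question comes from optics, where a detector records the intensity of a wave and loses its phase. One intensity rarely suffices, so most of the theory deals with redundant measurements, see \cite{GKR}. Even then, stability in infinite dimensions is delicate \cite{AG,CCD}.

A well-studied class of signals is the Gaussian shift-invariant space
$$V_\beta^\infty(\varphi)=\Big\{\sum_{k\in\Z}c_k\varphi(\cdot-\beta k):\ c\in\ell^\infty(\Z)\Big\},\qquad \varphi(t)=e^{-t^2/(2\sigma^2)}.$$
It also models an array of Gaussian beams with unknown amplitudes and phases. Gr\"ochenig \cite{Gr} proved that real signals in this space are determined by their modulus, and he described the many ambiguities of complex ones, see also \cite{CC}. Grohs and Liehr \cite{GL1,GL2} removed these ambiguities by measuring the Gabor transform. They proved stability when the signal is bounded from below at a chain of \emph{anchor points}. Cheng, Wu and Xian \cite{CWX} improved the stability constants and extended the theory to the short-time linear canonical transform (STLCT), measured on $\frac\beta2\Z\times\R$.

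The chirp in the window of \cite{CWX} cancels the chirp in the kernel of the linear canonical transform (LCT). The data are therefore a sheared spectrogram, and the uniqueness and stability theorems read the same for all parameter matrices. This leaves open what is gained by passing from the Fourier transform to the LCT. We show that the chirp can take the place of redundancy: no window is needed, and one intensity $|\mathcal F_{\mathbf A}f|$ can determine all signals stably.

For compactly supported signals, a single LCT has the same ambiguities as the Fourier transform \cite{Bei,Jam}. Uniqueness from one such measurement is known for certain pulse trains and for finite combinations of Gaussians, by Jaming \cite{Jam}, and for compactly supported perturbations of a known reference wave, by Maretzke \cite{Mar}. Li and Sun \cite{LS} recovered causal signals from random magnitude samples for certain compactly supported complex generators. These results do not cover infinite Gaussian arrays, for which a sharp threshold appears.

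Our first result, Theorem \ref{thm:unique}, characterizes in every dimension the nondegenerate LCTs whose modulus determines all signals. In dimension one, for a parameter matrix with first row $(a,b)$ and $ab\ne0$, it says that
\begin{equation}\label{eq:intro1}
|\mathcal F_{\mathbf A}f|\ \text{ determines every } f\in V_\beta^\infty(\varphi)\quad\Longleftrightarrow\quad |b|<\beta^2|a|.
\end{equation}
For free propagation, this means that the detector is closer than half the Talbot distance, the distance at which a periodic field reproduces itself. The same law holds for square and hexagonal arrays (Corollary \ref{cor:talbot}). In higher dimensions there is a second phenomenon. For suitable astigmatic transforms there is no threshold at all (Corollary \ref{cor:astig}). We also obtain the exact condition under which one frequency channel of the STLCT suffices (Corollary \ref{cor:stlct}).

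Our second result, Theorem \ref{thm:stable}, shows that uniqueness always implies a two-sided estimate. Let $f,g$ have coefficients $c,\tc$. Then, for an explicit Euclidean norm $|\cdot|_P$ and all $1\le p\le\infty$,
\begin{equation}\label{eq:intro2}
\big\||\mathcal F_{\mathbf A}f|^2-|\mathcal F_{\mathbf A}g|^2\big\|_{L^p}\asymp
\Big\|\Big(e^{-\frac\pi2|j-k|_P^2}\big(c_j\overline{c_k}-\tc_j\overline{\tc_k}\big)\Big)_{j,k}\Big\|_{\ell^p}.
\end{equation}
The constants do not depend on $f$ and $g$, and nothing is assumed about either signal. Thus \eqref{eq:intro2} identifies, up to constants, how well any two signals can be told apart. It implies an anchor-point bound of the form given in \cite{GL2,CWX}, and it persists under small multiplicative perturbations of the Gaussians. Finally, Theorem \ref{thm:samples} gives Lipschitz recovery from finitely many noisy samples of the one intensity.

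The proofs do not use the biorthogonal expansions of \cite{GL2,CWX}, which are unavailable here in general (Remark \ref{rem:linear}). If two signals have the same intensity, the quotient of their transforms is a meromorphic function on a compact complex torus. We decide which of these functions are compatible with the growth allowed in the space. The reflection step has precedents in \cite{Gr,Jam,Wel}. For stability, we combine the reduction to Hermitian matrices of rank two \cite{BCMN} with Beurling's method of weak limits \cite{Beu,GRS}. The limits have rapidly growing coefficients, so we prove the uniqueness theorem in a much larger class from the start. Because the argument is by compactness, the stability constant is not explicit.

Section \ref{sec:prelim} fixes notation and states the arithmetic condition. Uniqueness is treated in Section \ref{sec:unique}, stability in Section \ref{sec:stable}, and discrete noisy data in Section \ref{sec:samples}. The auxiliary lemmas are proved in Appendix \ref{app}.

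\section{Preliminaries}\label{sec:prelim}

We write $z\cdot w=\sum z_\mu w_\mu$ for $z,w\in\C^d$, and $z=x+iy$ with $x,y\in\R^d$. For a meromorphic function $F$ we put $F^*(z)=\overline{F(\bar z)}$. Inequalities between symmetric matrices are meant as quadratic forms.

\subsection{Linear canonical transforms and complex Gaussians}
Let $\Omega=X+iY$, where $X,Y$ are real symmetric $d\times d$ matrices and $Y>0$. Put
$$\phi(z)=\phi_\Omega(z)=e^{-\pi i z\cdot\Omega^{-1}z},\qquad f_c=\sum_{k\in\Z^d}c_k\phi(\cdot-k),\qquad V^\infty(\phi)=\{f_c:c\in\ell^\infty(\Z^d)\}.$$
The Fourier transform of $\phi$ is a constant multiple of $e^{\pi i\xi\cdot\Omega\xi}$.

Let $\mathbf A$ be a real symplectic $2d\times2d$ matrix with upper blocks $a,b$. We call $\mathbf A$ \emph{nondegenerate} if $a$ and $b$ are invertible. Then $b^{-1}a$ is symmetric, and up to a factor of constant modulus the LCT is
$$\mathcal F_{\mathbf A}f(\xi)=\int_{\R^d}f(t)\,e^{\pi i(t\cdot b^{-1}at-2t\cdot b^{-1}\xi)}\,dt .$$
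Completing the square shows that $|\mathcal F_{\mathbf A}f(ax)|$ is a constant times the modulus of the function with Fourier transform $e^{-\pi i\xi\cdot a^{-1}b\xi}\hat f(\xi)$. Apply this term by term to $f=\sum c_k\varphi(\cdot-Bk)$, where $\varphi(t)=e^{-|t|^2/(2\sigma^2)}$ and $B$ is invertible. We obtain
\begin{equation}\label{eq:lct}
|\mathcal F_{\mathbf A}f(aBx)|=\mathrm{const}\cdot|f_c(x)|,\qquad \Omega=B^{-1}\big(-a^{-1}b+2\pi i\sigma^2I\big)B^{-T}.
\end{equation}
Fresnel propagation over a distance $L$ at wavelength $\lambda$ is the case $a=I$, $b=\lambda LI$.

We say that $\Omega$ \emph{does phase retrieval} if $f,g\in V^\infty(\phi)$ and $|f|=|g|$ on $\R^d$ imply $f=\tau g$ for some $\tau\in\T$. By \eqref{eq:lct}, nondegenerate transforms lead to invertible $X$, and \emph{we assume that $X$ is invertible from now on}. In dimension one this excludes only the real Gaussian, for which $f$ and $\bar f$ have the same modulus.

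Write $i\Omega^{-1}=P+iQ$ with $P,Q$ real symmetric, so that $P>0$, and put $|x|_P^2=x\cdot Px$. The identity $(P+iQ)(Y-iX)=I$ gives $QY=PX$ and $Y^{-1}=P+QP^{-1}Q$. Hence $Q$ is invertible, and
\begin{equation}\label{eq:modphi}
|\phi(z-k)|=e^{\pi y\cdot Y^{-1}y}\,e^{-\pi|x'-k|_P^2},\qquad x'=x-P^{-1}Qy .
\end{equation}
The series $f_c$ therefore converges absolutely and locally uniformly on $\C^d$ whenever
\begin{equation}\label{eq:growth}
|c_k|=O\big(e^{\frac{3\pi}4|k|_P^2}\big).
\end{equation}
In this case
\begin{equation}\label{eq:fourier}
f_c(z)/\phi(z)=\sum_k c_k\phi(k)e^{2\pi ik\cdot\Omega^{-1}z}
\end{equation}
is a Fourier series with periods $\Omega\Z^d$. In particular, $f_c$ determines $c$.

For a real symmetric $S\ge0$, let $\cB_S$ be the Banach space of entire functions with finite norm $\sup|F(z)|e^{-\pi y\cdot Sy}$. The operators
$$T_w^SF(z)=e^{\pi i\,\im w\cdot S(2z+w)}F(z+w),\qquad w\in\C^d,$$
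are isometries of $\cB_S$. They are ordinary translations when $w$ is real. Direct computation gives
\begin{equation}\label{eq:T}
T^S_wT^S_{w'}=e^{\pi iE_S(w,w')}T^S_{w+w'},\quad (T^S_wF)^*=T^S_{\bar w}F^*,\quad T_w^{S+S'}(FG)=T_w^SF\cdot T_w^{S'}G,
\end{equation}
where $E_S(w,w')=\re w\cdot S\im w'-\im w\cdot S\re w'$. The next lemma is a multivariate, chirped form of \cite[Lemma 2]{Gr}, see also \cite{BBG}. Here $e_1,\dots,e_d$ is the standard basis.

\begin{lemma}\label{lem:space}
$V^\infty(\phi)$ consists of those $F\in\cB_{Y^{-1}}$ that satisfy $T^{Y^{-1}}_{\Omega e_\mu}F=F$ for $1\le\mu\le d$.
\end{lemma}

\subsection{Correlation matrices}
For $j,k\in\Z^d$ we always write $m=(j+k)/2$ and $\ell=j-k$. Then
$$\phi(x-j)\overline{\phi(x-k)}=e^{-\frac\pi2|\ell|_P^2}\psi_{jk}(x),\qquad \psi_{jk}(x)=e^{-2\pi|x-m|_P^2}\,e^{2\pi iQ\ell\cdot(x-m)}.$$
To a matrix $K=(K_{jk})_{j,k\in\Z^d}$ we attach
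$$M_{jk}=e^{-\frac\pi2|\ell|_P^2}K_{jk},\qquad \cI_K=\sum_{j,k}M_{jk}\psi_{jk},\qquad \cM_K(x)=\sup_{j,k}|M_{jk}|e^{-|x-m|}.$$
The main example is
\begin{equation}\label{eq:K}
K_{jk}=c_j\overline{c_k}-\tc_j\overline{\tc_k},\qquad \cI_K=|f_c|^2-|f_{\tc}|^2 .
\end{equation}
Clearly $\cM_K(x)\le e^{|x-x_0|}\cM_K(x_0)$. We call $K$ \emph{tame} if $\cM_K$ is finite. Each row and each column of a tame matrix satisfies \eqref{eq:growth}. A tame matrix of finite rank $\rho$ can thus be written as
\begin{equation}\label{eq:factor}
K_{jk}=\sum_{\nu=1}^\rho c^\nu_j\,\overline{\tc^{\,\nu}_k},\qquad \cI_K=\sum_{\nu=1}^\rho f_{c^\nu}\overline{f_{\tc^{\nu}}},
\end{equation}
where $(c^\nu)$ and $(\tc^{\,\nu})$ are linearly independent families satisfying \eqref{eq:growth}.

Tameness imposes no decay on $M_{jk}$ as $|\ell|\to\infty$. Finite rank makes up for this.

\begin{lemma}\label{lem:sum}
If $K$ is tame and has rank at most $\rho$, then for all $x\in\R^d$,
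$$\sum_{j,k}|K_{jk}\,\phi(x-j)\phi(x-k)|=\sum_{j,k}|M_{jk}|e^{-2\pi|x-m|_P^2}\le C(\Omega,\rho)\,\cM_K(x).$$
\end{lemma}

\subsection{Theta functions and the arithmetic condition}
Since $X$ is invertible,
$$\Gamma=\Omega\Z^d+\overline\Omega\Z^d=\Omega\Z^d+2iY\Z^d$$
is a lattice in $\C^d$. It is invariant under conjugation and has covolume $|\det(2XY)|$. For a real symmetric $S$ put $N=2YSX$. For $p,p'\in\Z^d$ we have
\begin{equation}\label{eq:E}
E_S(\Omega p,2iYp')=p'\cdot Np,\qquad E_S(\Omega p,\Omega p')=\tfrac12\,p'\cdot(N-N^T)p,
\end{equation}
and $E_S$ vanishes on $i\R^d\times i\R^d$.

We call $S$ \emph{admissible} if $S\ge0$, $S\ne0$, and both $N$ and $\frac12(N-N^T)$ are integer matrices. By \eqref{eq:E}, the last requirement says that $E_S$ is integer valued on $\Gamma\times\Gamma$. The standard symplectic form is then integer valued on the group $S^{1/2}\Gamma$, which spans $S^{1/2}\C^d$ over $\R$. So this group is a lattice in $S^{1/2}\C^d$. Its covolume is the absolute value of a Pfaffian, hence a positive integer. We denote it by $\deg S$.

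\medskip
\noindent\textbf{Condition $(\mathbf T)$.} Every admissible matrix $S\le Y^{-1}$ has $\deg S=1$.
\medskip

Only finitely many matrices have to be examined, because $0\le S\le Y^{-1}$ bounds the integer matrix $N$. The next lemma computes all the degrees that we need.

\begin{lemma}\label{lem:deg}
Let $S$ be admissible of rank $r$. If $r=d$, then $\deg S=|\det N|$. If there are $p_\mu,p'_\mu\in\Z^d$, $1\le \mu\le r$, with $p'_\mu\cdot Np_\nu=\delta_{\mu\nu}$, then $\deg S=1$.
\end{lemma}

Let $H$ be a Hermitian form on $\C^d$ with $\im H$ integer valued on $\Gamma\times\Gamma$. A \emph{semicharacter} is a map $\chi:\Gamma\to\T$ with $\chi(w+w')=(-1)^{\im H(w,w')}\chi(w)\chi(w')$. A \emph{theta function of type} $(H,\chi)$ is an entire function satisfying
$$\theta(z+w)=\chi(w)\,e^{\pi H(z,w)+\frac\pi2H(w,w)}\,\theta(z),\qquad w\in\Gamma .$$
We use the following classical consequences of the theorems of Appell--Humbert and Frobenius.

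\begin{proposition}[{\cite[\S\S2--3]{Mum}, \cite[Chapters 2--3]{BL}}]\label{prop:theta}\
\begin{enumerate}[\rm(i)]
\item Every nonzero $\Gamma$-periodic meromorphic function is a quotient of two theta functions of the same type whose divisors have no common component.
\item Nonzero theta functions of type $(H,\chi)$ exist if and only if $H\ge0$ and $\chi=1$ on $\Gamma\cap\ker H$. The dimension of their space is then the absolute value of the Pfaffian of $\im H$ on $\Gamma/(\Gamma\cap\ker H)$, taken to be $1$ if $H=0$.
\end{enumerate}
\end{proposition}

If $H(z,w)=z\cdot S\bar w$ with $S$ admissible, then $\im H=-E_S$ and the dimension in (ii) is $\deg S$. The substitution $\vartheta=e^{-\frac\pi2z\cdot Sz}\theta$ turns the functional equation into
\begin{equation}\label{eq:vartheta}
T^S_w\vartheta=\chi(w)\vartheta,\qquad w\in\Gamma .
\end{equation}
For such $\vartheta$ the function $|\vartheta(z)|e^{-\pi y\cdot Sy}$ is $\Gamma$-periodic, so $\vartheta\in\cB_S$.

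\section{Uniqueness of LCT phase retrieval in Gaussian shift-invariant spaces}\label{sec:unique}

In this section we prove that Condition $(\mathbf T)$ is necessary and sufficient for phase retrieval. The first lemma links admissible matrices to periodic functions of modulus one on $\R^d$. The second supplies the common factor that moves a pair of theta functions into $V^\infty(\phi)$.

\begin{lemma}\label{lem:real}\
\begin{enumerate}[\rm(i)]
\item Let $R$ be a nonconstant $\Gamma$-periodic meromorphic function with $RR^*=1$. Then $R=\vartheta_1/\vartheta_2$, where $\vartheta_1,\vartheta_2$ solve \eqref{eq:vartheta} for one $\chi$ and one admissible $S$ with $\deg S\ge2$, and their divisors have no common component.
\item If $S$ is admissible and $\deg S\ge2$, there is an entire $\vartheta$ such that $\vartheta$ and $\vartheta^*$ are linearly independent and solve \eqref{eq:vartheta} with the same $\chi$.
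\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cofactor}
Let $S\ge0$ be real symmetric, and let $w_1,\dots,w_d\in\C^d$ satisfy $E_S(w_\mu,w_\nu)\in\Z$. Then the operators $T^S_{w_\mu}$ have a common eigenvector in $\cB_S$.
\end{lemma}

We prove sufficiency for all tame matrices, since Section \ref{sec:stable} needs this generality. The factors in \eqref{eq:factor} may then be far from bounded, and only the growth of $K$ itself can be used.

\begin{proposition}\label{prop:liouville}
Let $K$ be tame and of finite rank, and let $\cI_K=0$ on $\R^d$. Then $K=0$ in each of the following cases:
\begin{enumerate}[\rm(i)]
\item $K$ has rank at most one;
\item Condition $(\mathbf T)$ holds and $K$ is Hermitian of rank at most two;
\item there is no admissible matrix.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If the rank is one, then $\cI_K$ is a product of two nonzero real analytic functions by \eqref{eq:factor}, so $\cI_K\neq0$.

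(ii) Suppose that $K\ne0$. By (i) its rank is two. Hence $K_{jk}=\pm c_j\overline{c_k}\pm\tc_j\overline{\tc_k}$, where $c,\tc$ are linearly independent combinations of columns of $K$. The two signs differ, because $\cI_K=0$. So we may assume \eqref{eq:K}. Put $f=f_c$ and $g=f_{\tc}$. Constants in this proof may depend on $K$.

\smallskip\noindent\emph{Step 1: The quotient is periodic.}
The function $R=f/g$ is nonconstant, and it has periods $\Omega\Z^d$ by \eqref{eq:fourier}. The identity $ff^*=gg^*$ holds on $\R^d$, hence on $\C^d$. Thus $R=1/R^*$ also has periods $\overline\Omega\Z^d$. Lemma \ref{lem:real}(i) gives an admissible $S$ with $\deg S\ge2$ and a representation $R=\vartheta_1/\vartheta_2$. Since the two divisors have no common component,
$$f=q\vartheta_1,\qquad g=q\vartheta_2$$
with an entire function $q\ne0$. It remains to show that $S\le Y^{-1}$, which contradicts $(\mathbf T)$.

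\smallskip\noindent\emph{Step 2: Growth of the common factor.}
By \eqref{eq:modphi} and Lemma \ref{lem:sum}, for $z\in\C^d$,
$$\big||f(z)|^2-|g(z)|^2\big|=\Big|\sum_{j,k}K_{jk}\phi(z-j)\overline{\phi(z-k)}\Big|\le Ce^{2\pi y\cdot Y^{-1}y}\cM_K(x')\le Ce^{2\pi y\cdot Y^{-1}y+C|z|}.$$
The left side equals $|q|^2|\Psi|e^{2\pi y\cdot Sy}$, where
$$\Psi=\big(|\vartheta_1|^2-|\vartheta_2|^2\big)e^{-2\pi y\cdot Sy}.$$
The function $\Psi$ is real analytic and $\Gamma$-periodic. It does not vanish identically, because $R$ is nonconstant. So $\log|\Psi|$ is locally integrable, and by periodicity its averages over unit balls are uniformly bounded. Averaging the subharmonic function $\log|q|$ over the unit ball centered at $z$ gives
\begin{equation}\label{eq:q}
\log|q(z)|\le\pi\,y\cdot(Y^{-1}-S)y+C(1+|z|).
\end{equation}
Suppose that $v\cdot(Y^{-1}-S)v=-\delta<0$ for some $v\in\R^d$. Fix $z_0$ and average \eqref{eq:q} over the circle $z_0+te^{i\alpha}v$, $0\le\alpha\le2\pi$. This gives $\log|q(z_0)|\le-\pi\delta t^2/2+O(t)$ as $t\to\infty$, so $q(z_0)=0$. As $z_0$ is arbitrary, this is impossible. Hence $S\le Y^{-1}$.

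\smallskip
(iii) We first note that every $\Gamma$-periodic meromorphic function $R$ is constant. Otherwise one of $R+R^*$ and $i(R-R^*)$ is a nonconstant periodic function $R_0$ with $R_0^*=R_0$. Lemma \ref{lem:real}(i), applied to $(R_0+i)/(R_0-i)$, would then produce an admissible matrix.

Suppose that $K$ has rank $\rho\ge1$. With the notation of \eqref{eq:factor}, put
$$u=(f_{c^\nu}/\phi)_{\nu=1}^\rho,\qquad v=\big((f_{\tc^\nu}/\phi)^*\big)_{\nu=1}^\rho .$$
Then $u\cdot v=0$ on $\C^d$. The vector $u$ has periods $\Omega\Z^d$ and the vector $v$ has periods $\overline\Omega\Z^d$. For $w=\Omega p+\overline\Omega p'\in\Gamma$ it follows that
$$u(z+w)\cdot v(z)=u(z+\overline\Omega p')\cdot v(z+\overline\Omega p')=0 .$$
Let $W$ be the span of the vectors $u(\cdot+w)$, $w\in\Gamma$, over the field of meromorphic functions on $\C^d$. Since $v\ne0$, we have $\dim W<\rho$. Translation by $w\in\Gamma$ is an automorphism of this field and maps $W$ onto itself. It therefore fixes the unique basis of $W$ in reduced row echelon form. The entries of that basis are thus periodic, hence constant. Consequently a nonzero constant vector annihilates $W$, and in particular $u$. This contradicts the linear independence of the $c^\nu$.
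\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm:unique}
Let $d\ge1$ and $\Omega=X+iY$ with $X$ invertible. Every $f\in V^\infty(\phi_\Omega)$ is determined within this space by $|f|$ on $\R^d$, up to a unimodular constant, if and only if Condition $(\mathbf T)$ holds.
\end{theorem}

\begin{proof}
If $(\mathbf T)$ holds and $|f_c|=|f_{\tc}|$, then the matrix \eqref{eq:K} vanishes by Proposition \ref{prop:liouville}(ii). Hence $c=\tau\tc$ with $\tau\in\T$.

Conversely, let $S\le Y^{-1}$ be admissible with $\deg S\ge2$, and take $\vartheta$ from Lemma \ref{lem:real}(ii). Put $S'=Y^{-1}-S\ge0$. By \eqref{eq:E}, the form $E_{Y^{-1}}$ vanishes on $\Omega\Z^d\times\Omega\Z^d$, so $E_{S'}$ is integer valued there. Lemma \ref{lem:cofactor} gives a common eigenvector $q\in\cB_{S'}$ of the operators $T^{S'}_{\Omega e_\mu}$. The functions
$$F=q\vartheta,\qquad G=q\vartheta^*$$
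belong to $\cB_{Y^{-1}}$, are linearly independent, and have equal moduli on $\R^d$. Write $T_w=T_w^{Y^{-1}}$. By \eqref{eq:T}, $F$ and $G$ are eigenvectors of $T_{\Omega e_\mu}$ with the same eigenvalue $\lambda_\mu$. Since $T_{\Omega e_\mu}$ is an isometry, there is $s\in\R^d$ with $e^{2\pi is_\mu}=\lambda_\mu$ for all $\mu$. We have $E_{Y^{-1}}(\Omega e_\mu,s)=-s_\mu$, and therefore
$$T_{\Omega e_\mu}T_sF=e^{-2\pi is_\mu}T_sT_{\Omega e_\mu}F=T_sF .$$
The same holds for $G$. By Lemma \ref{lem:space}, $F(\cdot+s)$ and $G(\cdot+s)$ belong to $V^\infty(\phi)$. They are linearly independent and have the same modulus on $\R^d$.
\end{proof}

We now evaluate Condition $(\mathbf T)$. Replacing $X$ by $-X$ changes neither $\Gamma$ nor the condition.

\begin{corollary}[Half the Talbot distance]\label{cor:talbot}
Let $t\ne0$. In each of the following cases, $\Omega$ does phase retrieval if and only if $|t|<1$:
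\begin{enumerate}[\rm(i)]
\item $\Omega=tI+iY$, for any $d\ge1$ and any $Y>0$;
\item $\Omega=(t+iu)G$, where $d=2$, $u>0$ and $G=\frac12\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We may assume $t>0$.

(i) If $t\ge1$, then $S=Y^{-1}/t$ has $N=2I$ and degree $2^d$, so $(\mathbf T)$ fails. Let $t<1$, and let $S\le Y^{-1}$ be admissible. The integer matrix $N$ is similar to $2tY^{1/2}SY^{1/2}$, so it is diagonalizable with eigenvalues in $[0,2)$. Remove the roots $-1$ and $0$ from the characteristic polynomial of $N-I$. What remains is a monic integer polynomial with all roots in $(-1,1)\setminus\{0\}$. Its constant term is a nonzero integer, so it has no roots at all. Hence $N^2=N$ and $\Z^d=N\Z^d\oplus(I-N)\Z^d$. Take a basis $p_\mu$ of $N\Z^d$ and integer vectors $p'_\mu$ dual to it. Lemma \ref{lem:deg} gives $\deg S=1$.

(ii) Here $N=2tuGSG$ is symmetric, and $0\le S\le Y^{-1}$ means $0\le N\le2tG$. If $t\ge1$, the choice $N=2G$ has degree $3$. If $t<1$, the diagonal entries of $N$ are $0$ or $1$. Then either $N=I$, or $N$ has rank one and a diagonal entry equal to $1$. In both cases $\deg S=1$ by Lemma \ref{lem:deg}.
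\end{proof}

By \eqref{eq:lct}, part (i) proves \eqref{eq:intro1}. For Fresnel propagation of an array with spacing $\beta$, we have $|t|=\lambda L/\beta^2$ for the square lattice. The hexagonal lattice is case (ii) with $|t|=4\lambda L/(3\beta^2)$. The respective Talbot distances are $2\beta^2/\lambda$ and $3\beta^2/(2\lambda)$, so in both cases $|t|=1$ at half the Talbot distance.

Astigmatism has been used in physics to remove ambiguities \cite{NPCM,Ziv}. The next corollary shows that it can remove the threshold altogether.

\begin{corollary}[Astigmatic transforms]\label{cor:astig}
Let $d\ge2$ and $\Omega=tX_0+iuI$, with $X_0$ real symmetric and invertible.
\begin{enumerate}[\rm(i)]
\item For almost every $X_0$, the following holds for all $t\ne0$ and $u>0$. Phase retrieval fails if and only if $tX_0\ge I$ or $tX_0\le-I$. If $X_0$ is indefinite, there is no admissible matrix.
\item If $d=2$ and $X_0=\left(\begin{smallmatrix}1&\alpha\\ \alpha&-1\end{smallmatrix}\right)$ with $\alpha$ irrational, there is no admissible matrix. Hence $\Omega$ does phase retrieval for all $t\ne0$ and $u>0$.
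\end{enumerate}
\end{corollary}

\begin{proof}
If $S$ is admissible, then $X_0N=2tuX_0SX_0$ is symmetric, semidefinite and nonzero.

(i) For a fixed matrix $N$ that is not scalar, the equation $X_0N=N^TX_0$ defines a proper subspace of the symmetric matrices. For $X_0$ outside countably many such subspaces, we must therefore have $N=nI$ and $S=\frac n{2u}X^{-1}$ with $n\in\Z$. This $S$ is admissible exactly when $nX>0$. Its degree is $|n|^d$, and $S\le Y^{-1}$ means $\sgn(n)X\ge\frac{|n|}2I$. The claim follows.

(ii) Symmetry of $X_0N$ reads $N_{12}+\alpha N_{22}=\alpha N_{11}-N_{21}$. Hence $N_{11}=N_{22}$ and $N_{12}=-N_{21}$. Then $X_0N$ has trace zero, which is impossible.
\end{proof}

Finally, let $d=1$ and $b>0$. The STLCT of \cite{CWX} is
$$S^{\mathbf A}_{\check\varphi}f(x,\xi)=\mathcal F_{\mathbf A}\big(f\,\overline{\check\varphi(\cdot-x)}\big)(\xi),\qquad \check\varphi(t)=e^{\pi iat^2/b}\varphi(t).$$

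\begin{corollary}[One frequency channel]\label{cor:stlct}
Fix $\xi\in\R$. The function $|S^{\mathbf A}_{\check\varphi}f(\cdot,\xi)|$ determines every $f\in V_\beta^\infty(\varphi)$ up to a unimodular constant if and only if
\begin{equation}\label{eq:channel}
0<8\pi^2\sigma^4|a|b<\beta^2\big(b^2+4\pi^2\sigma^4a^2\big).
\end{equation}
\end{corollary}

\begin{proof}
A Gaussian integral, as in the appendix of \cite{CWX}, gives
$$|S^{\mathbf A}_{\check\varphi}f(\beta x,\xi)|=\mathrm{const}\cdot e^{-\pi^2\sigma^2(\xi-a\beta x)^2/b^2}\Big|\sum_kc_k\,e^{-\beta^2(x-k)^2/(4\sigma^2)}e^{-\pi i\beta k(\xi-a\beta x)/b}\Big|.$$
The last factor equals $|f_{c'}(x)|$ with $P=\beta^2/(4\pi\sigma^2)$, $Q=\beta^2a/(2b)$ and $c'_k=c_ke^{\pi i(Qk^2-\beta k\xi/b)}$. Here $X=Q/(P^2+Q^2)$. If $a=0$, conjugating $c'$ gives an ambiguity. Otherwise Corollary \ref{cor:talbot}(i) applies, and $0<|X|<1$ is \eqref{eq:channel}.
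\end{proof}

\begin{remark}[Comparison with \cite{CWX}]
The uniqueness theorem of \cite{CWX} uses all frequencies $\xi\in\R$. One frequency never suffices in the Gabor case $a=0$. It suffices for every $a\ne0$ if $2\pi\sigma^2<\beta^2$. In the numerical example of \cite{CWX}, where $2\pi\sigma^2=\beta=1$, $a=2$ and $b=3$, condition \eqref{eq:channel} reads $0<12<13$. The results of the next two sections apply to a single channel after it is divided by the known Gaussian factor above.
\end{remark}

\section{Stability of LCT phase retrieval in Gaussian shift-invariant spaces}\label{sec:stable}

We now show that the condition for uniqueness already gives a local, two-sided estimate for all pairs of signals. From here on, $C$ depends only on $\Omega$, and on $\rho$ where a rank $\rho$ is specified.

\begin{theorem}\label{thm:stable}
Suppose that Condition $(\mathbf T)$ holds. Let $f=f_c$ and $g=f_{\tc}$ with $c,\tc\in\ell^\infty(\Z^d)$, and put
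$$M_{jk}=e^{-\frac\pi2|j-k|_P^2}\big(c_j\overline{c_k}-\tc_j\overline{\tc_k}\big).$$
Then for all $j,k\in\Z^d$,
\begin{equation}\label{eq:local}
|M_{jk}|\le C\int_{\R^d}\big||f(x)|^2-|g(x)|^2\big|\,e^{-|x-\frac{j+k}2|}\,dx,
\end{equation}
and for $1\le p\le\infty$,
\begin{equation}\label{eq:twosided}
C^{-1}\big\||f|^2-|g|^2\big\|_{L^p(\R^d)}\le\|M\|_{\ell^p(\Z^{2d})}\le C\big\||f|^2-|g|^2\big\|_{L^p(\R^d)} .
\end{equation}
If there is no admissible matrix, then for each $\rho$ the same estimates hold for all matrices $K$ with bounded entries and rank at most $\rho$, with $M_{jk}=e^{-\frac\pi2|j-k|_P^2}K_{jk}$ and with $\cI_K$ in place of $|f|^2-|g|^2$.
\end{theorem}

The estimate \eqref{eq:twosided} implies uniqueness, so it is equivalent to $(\mathbf T)$. The last statement applies to the indefinite cases of Corollary \ref{cor:astig}. There the single intensity $\sum_{\nu\le n}|f_{c^\nu}|^2$ of an incoherent mixture stably determines its coherence matrix $\sum_{\nu\le n} c^\nu_j\overline{c^\nu_k}$ among mixtures of $n$ signals, for every $n$.

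\begin{proof}
In the first case, let $\mathcal K$ be the class of Hermitian matrices with bounded entries and rank at most two. In the second case, let it be the class of matrices with bounded entries and rank at most $\rho$. We prove that
\begin{equation}\label{eq:key}
\cM_K(x)\le C\int_{\R^d}|\cI_K(s)|\,e^{-|x-s|}\,ds,\qquad K\in\mathcal K,\ x\in\R^d .
\end{equation}
Taking $x=(j+k)/2$ then gives \eqref{eq:local}.

\smallskip\noindent\emph{Step 1: Normalization.}
Suppose that \eqref{eq:key} fails with $C=n$ for some $K^n\in\mathcal K$ and $x_n\in\R^d$. Choose $(j_n,k_n)$, with midpoint $m_n$, at which half of the supremum $\cM_{K^n}(x_n)$ is exceeded. Scale $K^n$ so that $|M^n_{j_nk_n}|=1$. Then $\cM_{K^n}(x_n)\le2e^{-|x_n-m_n|}$, and the triangle inequality gives
$$|M^n_{jk}|\le2e^{|m-m_n|},\qquad \int|\cI_{K^n}(s)|\,e^{-|s-m_n|}\,ds\le\frac2n .$$
Shifting both indices by the same integer vector preserves $\mathcal K$ and translates $\cI_K$. After such shifts and passage to a subsequence, $j_n+k_n$ is a fixed vector $\varepsilon\in\{0,1\}^d$. Thus
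\begin{equation}\label{eq:normal}
|M^n_{jk}|\le Ce^{|m|}\ \text{ for all } j,k,n,\qquad \cI_{K^n}\to0\ \text{ in }L^1_{\rm loc}(\R^d).
\end{equation}

\smallskip\noindent\emph{Step 2: Passage to the limit.}
Consider any sequence of matrices of uniformly bounded rank that satisfies \eqref{eq:normal}. A subsequence converges entrywise to a tame matrix $K$. The rank bound is preserved, because it is expressed by the vanishing of minors. We claim that $\cI_K=0$. Let $\zeta\in C_c^\infty(\R^d)$. Since $Q$ is invertible, integration by parts gives
$$\Big|\int\psi_{jk}\,\zeta\Big|\le C_\zeta(1+|\ell|)^{-d-1}e^{-2|m|}.$$
Lemma \ref{lem:sum} justifies termwise integration. Dominated convergence then yields
$$\int\cI_K\zeta=\sum_{j,k}M_{jk}\int\psi_{jk}\zeta=\lim_n\sum_{j,k}M^n_{jk}\int\psi_{jk}\zeta=\lim_n\int\cI_{K^n}\zeta=0 .$$

\smallskip\noindent\emph{Step 3: Bounded separation.}
Suppose that $j_n$ has a bounded subsequence. We may then assume that $(j_n,k_n)$ is constant. The limit $K$ from Step 2 is nonzero and tame, and $\cI_K=0$. In the first case it is Hermitian of rank at most two. This contradicts Proposition \ref{prop:liouville}(ii) or (iii).

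\smallskip\noindent\emph{Step 4: Unbounded separation.}
Suppose that $|j_n|\to\infty$. Define matrices $\widetilde K^n$ through
$$\widetilde M^n_{jk}=M^n_{j+j_n,\,k-j_n}\,e^{-2\pi iQj_n\cdot(j+k)} .$$
The formula for $\psi_{jk}$ shows that $\cI_{\widetilde K^n}(x)=e^{-4\pi iQj_n\cdot x}\,\cI_{K^n}(x)$. So $\widetilde K^n$ also satisfies \eqref{eq:normal}, and $|\widetilde M^n_{0\varepsilon}|=1$. To control its rank, attach to each $K$ the matrix
$$L_{jk}=e^{-\pi|j|_P^2}K_{jk}\,e^{-\pi|k|_P^2}=M_{jk}\,e^{-2\pi|m|_P^2},$$
which has the same rank as $K$. Then
\begin{equation}\label{eq:L}
\widetilde L^n_{jk}=e^{-2\pi iQj_n\cdot j}\,L^n_{j+j_n,\,k-j_n}\,e^{-2\pi iQj_n\cdot k}.
\end{equation}
Hence $\widetilde K^n$ and $K^n$ have equal rank. Step 2 gives a tame limit $\widetilde K\ne0$ of finite rank with $\cI_{\widetilde K}=0$. In the second case this contradicts Proposition \ref{prop:liouville}(iii).

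In the first case $\widetilde K$ need not be Hermitian, but we claim that its rank is one. Let $Z,Z'\subset\Z^d$ have two elements each. For large $n$, consider the principal $4\times4$ submatrix of $L^n$ on $(Z+j_n)\cup(Z'-j_n)$. Its determinant is zero. Since $|L^n_{jk}|\le Ce^{|m|-2\pi|m|_P^2}$, its entries are bounded and its two diagonal blocks tend to zero. Its off-diagonal blocks are adjoint to each other. By \eqref{eq:L},
$$0=\big|\det(\widetilde L^n_{jk})_{j\in Z,\,k\in Z'}\big|^2+o(1).$$
So all $2\times2$ minors of $\widetilde K$ vanish. This contradicts Proposition \ref{prop:liouville}(i), and \eqref{eq:key} is proved.

\smallskip\noindent\emph{Step 5: The $L^p$ estimates.}
By Lemma \ref{lem:sum}, $|\cI_K|\le C\cM_K$. For $p<\infty$ we have $\cM_K(x)^p\le\sum_{j,k}|M_{jk}|^pe^{-p|x-m|}$, while $\cM_K\le\|M\|_{\ell^\infty}$. This gives the first inequality in \eqref{eq:twosided}. For the second, fix $m\in\frac12\Z^d$. Lemma \ref{lem:sum} at $x=m$ and \eqref{eq:key} give
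\begin{equation}\label{eq:fibre}
\sum_{j+k=2m}|M_{jk}|\le C\cM_K(m)\le C\int|\cI_K(s)|\,e^{-|m-s|}\,ds .
\end{equation}
The left side dominates the $\ell^p$ norm of the same entries. Taking the $\ell^p$ norm in $m$ and applying Schur's test completes the proof.
\end{proof}

\begin{remark}[The estimate is nonlinear]\label{rem:linear}
Up to unimodular factors, the functions $\psi_{jk}$ form a Gabor system over a lattice of covolume $|\det Q|$. If $|\det Q|<1$, this system is not a Riesz sequence, by the density theorem \cite{Heil}. Then \eqref{eq:twosided} with $p=2$ is false without a bound on the rank. For example, if $d=1$ and $\Omega=t+iu$ with $u>\frac12$, then $|Q|=|t|/(t^2+u^2)<1$ for all $t$.
\end{remark}

Although the proof uses analyticity, the result survives perturbations that destroy it.

\begin{corollary}\label{cor:perturb}
Suppose that $(\mathbf T)$ holds. There is $\delta=\delta(\Omega)>0$ such that \eqref{eq:twosided} with $p=\infty$, and hence uniqueness, remains true when each $\phi(\cdot-k)$ is replaced by $(1+\eta_k)\phi(\cdot-k)$. Here the $\eta_k$ are arbitrary measurable functions with $|\eta_k|\le\delta$.
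\end{corollary}

\begin{proof}
By Lemma \ref{lem:sum}, for $\delta\le1$ the replacement changes $|f|^2-|g|^2$ by at most $C\delta\|M\|_{\ell^\infty}$. For small $\delta$ this is absorbed in \eqref{eq:twosided}.
\end{proof}

To pass from correlations to coefficients, we use the phase propagation argument of \cite{GL2,CWX}. Assume $\|c\|_\infty,\|\tc\|_\infty\le1$, and fix $0<\gamma\le1$ and $r>0$. An \emph{anchor} is an index $p$ with $|c_p|\ge\gamma$. A \emph{chain of length} $J\ge1$ is a sequence $p_0,\dots,p_J\in\Z^d$ with $|p_{\nu+1}-p_\nu|_P\le r$, in which $p_0,\dots,p_{J-1}$ are anchors.

\begin{lemma}\label{lem:chain}
Let $Z\subset\Z^d$, and suppose that the matrix \eqref{eq:K} satisfies $|K_{jk}|\le\eta$ for all $j,k\in Z$ with $|j-k|_P\le r$. For each anchor $p_0\in Z$ there is $\tau\in\T$ such that $|c_k-\tau\tc_k|\le4J\eta/\gamma^2$ whenever a chain of length $J$ in $Z$ leads from $p_0$ to $k$.
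\end{lemma}

Together with Theorem \ref{thm:stable}, the case $Z=\Z^d$ gives the following.

\begin{corollary}\label{cor:anchor}
Suppose that $(\mathbf T)$ holds and $\|c\|_\infty,\|\tc\|_\infty\le1$. For each anchor $p_0$ there is $\tau\in\T$ such that, for every $k$ reached from $p_0$ by a chain of length $J$,
$$|c_k-\tau\tc_k|\le C\,J\,\gamma^{-2}e^{\pi r^2/2}\,\big\||f_c|^2-|f_{\tc}|^2\big\|_{L^\infty}.$$
\end{corollary}

\begin{remark}[Comparison with \cite{CWX}]
The stability bound of \cite{CWX} has the same form: linear in $J$, Gaussian in $r$ and quadratic in $1/\gamma$. Its constant is explicit, but it uses all frequencies of the STLCT, whereas Corollary \ref{cor:anchor} uses one intensity. The factor $Je^{\pi r^2/2}$ cannot be improved. Indeed, let $v\in\Z^d\setminus\{0\}$ and $r=|v|_P$. Put $c_{nv}=1$ and $\tc_{nv}=e^{\pi in/J}$ for $n\in\Z$, and let all other coefficients vanish. By \eqref{eq:twosided}, the intensities differ by at most $CJ^{-1}e^{-\pi r^2/2}$. Yet for every $\tau$, the error at $0$ or at $Jv$ is at least $1$.
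\end{remark}

\section{Robust recovery from noisy discrete samples of a single intensity}\label{sec:samples}

An intensity difference contains the frequencies $Q\ell$ for all $\ell\in\Z^d$, so sampling it can cause aliasing. Theorem \ref{thm:stable} lets us control this through a Bernstein-type inequality. We say that $\Lambda\subset\R^d$ is \emph{$h$-dense} in a set if every point of that set is within distance $h$ of a point of $\Lambda$.

\begin{theorem}\label{thm:samples}
Suppose that $(\mathbf T)$ holds. There is $h_0=h_0(\Omega)>0$ such that the following holds for all $f=f_c$ and $g=f_{\tc}$ with $\|c\|_\infty,\|\tc\|_\infty\le1$.
\begin{enumerate}[\rm(i)]
\item Let $D\subset\R^d$ be nonempty and convex, and let $0<\epsilon\le1/e$. Let $\Lambda$ be $h$-dense in $\{x:\dist(x,D)\le2\log(1/\epsilon)\}$, where $h=h_0/\sqrt{\log(1/\epsilon)}$. If $\big||f|^2-|g|^2\big|\le\epsilon$ on $\Lambda$, then
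$$\big|c_j\overline{c_k}-\tc_j\overline{\tc_k}\big|\le C\epsilon\,e^{\frac\pi2|j-k|_P^2},\qquad j,k\in D\cap\Z^d.$$
Consequently, for each anchor $p_0\in D$ there is $\tau\in\T$ such that
$$|c_k-\tau\tc_k|\le CJ\gamma^{-2}e^{\pi r^2/2}\epsilon$$
whenever a chain of length $J$ in $D$ leads from $p_0$ to $k$.
\item Let $r\ge1$, and suppose that every $|\cdot|_P$-ball of radius $r/4$ contains an anchor. Let $\Lambda$ be $h$-dense in $\R^d$, where $h=h_0/\big(r+\sqrt{\log(1/\gamma)}\big)$. Then
$$\big\||f|^2-|g|^2\big\|_{L^\infty}\le2\sup_{\Lambda}\big||f|^2-|g|^2\big|.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K$ be the matrix \eqref{eq:K} and write $\cI=\cI_K$. We take $h_0\le1$.

\smallskip\noindent\emph{Step 1: A gradient bound.}
Suppose that $|K_{jk}|\le\kappa(1+|\ell|)$ for all $j,k$. We claim that for every $R\ge1$,
\begin{equation}\label{eq:bernstein}
|\nabla\cI(x)|\le CR\,\cM_K(x)+C\kappa e^{-R^2}.
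\end{equation}
Indeed, $|\nabla\psi_{jk}(x)|\le C(1+|\ell|)e^{-2|x-m|}$. By the first inequality in \eqref{eq:fibre}, the terms with $|\ell|_P\le R$ contribute at most
$$CR\sum_{m\in\frac12\Z^d}\cM_K(m)e^{-2|x-m|}\le CR\,\cM_K(x).$$
The other terms contribute at most $C\kappa\sum_{|\ell|_P>R}(1+|\ell|)^2e^{-\frac\pi2|\ell|_P^2}\le C\kappa e^{-R^2}$.

\smallskip\noindent\emph{Step 2: Proof of \textup{(i)}.}
Put $\omega(x)=e^{-\dist(x,D)/2}$ and $\Delta=\sup\omega|\cI|<\infty$. Since $\omega(x)\le e^{|x-s|/2}\omega(s)$, the estimate \eqref{eq:key} gives $\omega\cM_K\le C\Delta$. Use \eqref{eq:bernstein} with $\kappa=2$ and $R=\sqrt{\log(1/\epsilon)}$, so that $hR=h_0$. If $\dist(x,D)\le2\log(1/\epsilon)$, comparison with a nearby point of $\Lambda$ gives
$$\omega(x)|\cI(x)|\le\epsilon+Ch_0\Delta+C\epsilon .$$
At all other points $\omega\le\epsilon$, so $\omega|\cI|\le C\epsilon$. For $h_0$ small we conclude that $\Delta\le C\epsilon$. If $j,k\in D$, then $m\in D$ and $|M_{jk}|\le\cM_K(m)\le C\epsilon$. The second assertion follows from Lemma \ref{lem:chain}.

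\smallskip\noindent\emph{Step 3: Proof of \textup{(ii)}.}
Put $\Delta=\|\cI\|_\infty$, so that $\cM_K\le C\Delta$. Given $j,k$, divide the segment from $j$ to $k$ into pieces of $|\cdot|_P$-length at most $r/2$. Choose an anchor within $r/4$ of each division point. Then $j$ and $k$ are both reached from one anchor by chains of length at most $C(1+|\ell|)$. Corollary \ref{cor:anchor} gives
$$|K_{jk}|\le|c_j-\tau\tc_j|+|c_k-\tau\tc_k|\le\kappa(1+|\ell|),\qquad\kappa=C\gamma^{-2}e^{\pi r^2/2}\Delta .$$
With $R=2\big(r+\sqrt{\log(1/\gamma)}\big)$ we have $\kappa e^{-R^2}\le C\Delta$. Hence $\|\nabla\cI\|_\infty\le CR\Delta$ by \eqref{eq:bernstein}, and $\Delta\le\sup_\Lambda|\cI|+Ch_0\Delta$. It remains to take $h_0$ small.
\end{proof}

\begin{remark}[Finite data]
For $D=[-s,s]^d$, part (i) applies to a grid of
$$O\big((s+\log(1/\epsilon))^d\log^{d/2}(1/\epsilon)\big)$$
points, which is the number of coefficients in $D$ up to logarithmic terms. Suppose that $|f|^2$ is known on this grid with error $\epsilon/3$. Then any $\tc$ with $\|\tc\|_\infty\le1$ that fits the data within $2\epsilon/3$ satisfies the conclusions of (i). A finitely supported fit exists, since $c$ can be truncated. We make no claim about the cost of computing one.
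\end{remark}

\begin{remark}[The sampling rate must grow with the gaps]
Part (ii) shows that $f$ is determined, among signals with $\|\tc\|_\infty\le1$, by its samples on one fixed grid, and that Corollary \ref{cor:anchor} holds with these samples as data. The order $h\asymp1/r$ is necessary. For a positive integer $r$, let $\Lambda=\frac1{2r}Q^{-1}\Z^d$. If $x\in\Lambda$ and $n\in\Z^d$, then $e^{\pi ix\cdot Qx}e^{\pi ir^2n\cdot Qn}\phi(x-rn)$ is real. Choose $\alpha_n\in\T$ and put
$$c_{rn}=\alpha_ne^{\pi ir^2n\cdot Qn},\qquad\tc_{rn}=\overline{\alpha_n}\,e^{\pi ir^2n\cdot Qn},$$
with all other coefficients zero. Then $|f_c|=|f_{\tc}|$ on $\Lambda$, although $\gamma=1$ and the gaps between anchors are $O(r)$. The two signals are not proportional unless $\alpha_n^2$ is constant.
\end{remark}

\appendix
\section{Proofs of the auxiliary results}\label{app}

\subsection{Proof of Lemma \ref{lem:space}}
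We have $T^{Y^{-1}}_{\Omega p}F(z)=e^{\pi ip\cdot(2z+\Omega p)}F(z+\Omega p)$ and $\phi(z+\Omega p)=e^{-\pi ip\cdot(2z+\Omega p)}\phi(z)$. So the invariance condition says that $F/\phi$ has periods $\Omega\Z^d$. By \eqref{eq:modphi} and \eqref{eq:fourier}, every element of $V^\infty(\phi)$ lies in $\cB_{Y^{-1}}$ and is invariant.

Conversely, let $F\in\cB_{Y^{-1}}$ be invariant, and expand $F/\phi=\sum a_ke^{2\pi ik\cdot\Omega^{-1}z}$. By \eqref{eq:modphi}, $|F/\phi|\le\|F\|e^{\pi|x'|_P^2}$. Also $|e^{2\pi ik\cdot\Omega^{-1}z}|=e^{2\pi k\cdot Px'}$. Computing $a_k$ on the torus $x'=k$ gives $|a_k|\le\|F\|e^{-\pi|k|_P^2}=\|F\|\,|\phi(k)|$. Hence $F=f_c$ with the bounded sequence $c_k=a_k/\phi(k)$. \qed

\subsection{Proof of Lemma \ref{lem:sum}}
Assume $K\ne0$ and put $C_0=\sup_{s}e^{3|s|-2\pi|s|_P^2}$. The matrix
$$A_{jk}=\frac{K_{jk}\,|\phi(x-j)\phi(x-k)|}{C_0\,\cM_K(x)}$$
has rank at most $\rho$ and satisfies $|A_{jk}|\le e^{-|j+k-2x|}$. For $0<t<1$, let $Z_t$ be the set of pairs $(j,k)$ with $|A_{jk}|\ge t$. Each such pair satisfies $|j+k-2x|\le\log(1/t)$.

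Suppose that $(j_\mu,k_\mu)\in Z_t$ for $0\le\mu\le\rho$, and that $|j_\mu-j_\nu|>\log(\rho/t^2)$ for $\mu\ne\nu$. Then $|j_\mu+k_\nu-2x|>\log(\rho/t)$, so $|A_{j_\mu k_\nu}|<t/\rho$ for $\mu\ne\nu$. The matrix $(A_{j_\mu k_\nu})$ of size $\rho+1$ is strictly diagonally dominant, hence invertible. This is impossible. Therefore the first coordinates of $Z_t$ are covered by $\rho$ balls of radius $\log(\rho/t^2)$, and $\#Z_t\le C\log^{2d}(2/t)$. It follows that
$$\sum_{j,k}|A_{jk}|=\int_0^1\#Z_t\,dt\le C,$$
which is the assertion. \qed

\subsection{Proof of Lemma \ref{lem:deg}}
If $r=d$, the covolume of $S^{1/2}\Gamma$ is $\det S\cdot|\det(2XY)|=|\det N|$. For the second claim, consider the $2r$ vectors $\Omega p_\mu$ and $2iYp'_\mu$ of $\Gamma$. By \eqref{eq:E}, the matrix of $E_S$ on them has the form $\left(\begin{smallmatrix}*&I\\-I&0\end{smallmatrix}\right)$, with determinant $1$. Their images therefore span a sublattice of $S^{1/2}\Gamma$ of covolume $1$. So the positive integer $\deg S$ is at most $1$. \qed

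\subsection{Proof of Lemma \ref{lem:real}}
(i) Write $R=\theta_1/\theta_2$ as in Proposition \ref{prop:theta}(i), with type $(H,\chi)$. Since $R=1/R^*=\theta_2^*/\theta_1^*$, the functions $\theta_1^*$ and $\theta_2$ have the same divisor. The lattice $\Gamma$ is invariant under conjugation, so
$$\log|\theta_1^*(z)/\theta_2(z)|-\tfrac\pi2\big(H(\bar z,\bar z)-H(z,z)\big)$$
is a smooth $\Gamma$-periodic function. Its first term is pluriharmonic. Its complex Hessian is therefore constant, and it has mean zero by periodicity. Thus $H(\bar z,\bar z)=H(z,z)$, which means that $H(z,w)=z\cdot S\bar w$ with $S$ real symmetric. As $\theta_1,\theta_2$ are linearly independent, Proposition \ref{prop:theta}(ii) shows that $S$ is admissible and $\deg S\ge2$. Now put $\vartheta_\nu=e^{-\frac\pi2z\cdot Sz}\theta_\nu$.

(ii) We need a semicharacter with $\chi(\bar w)=\overline{\chi(w)}$. Its existence is a known fact about real abelian varieties, compare \cite{PS}. Here is a direct argument. Both conjugation and $E=E_S$ descend to the free abelian group $\Gamma'=\Gamma/(\Gamma\cap\ker S)$, and $E(\bar w,\bar w')=-E(w,w')$. Hence $E(w',\bar w)=E(w,\bar w')$, and
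$$\kappa(w)=(-1)^{E(w,\bar w)}$$
is a character of $\Gamma'$. It equals $1$ when $w+\bar w=0$. So $w+\bar w\mapsto\kappa(w)$ is a well-defined character of the subgroup $\Gamma_+=\{w+\bar w:w\in\Gamma'\}$.

For a basis $w_\mu$ of $\Gamma'$, the formula
$$\chi_0\Big(\sum_\mu n_\mu w_\mu\Big)=(-1)^{\sum_{\mu<\nu}n_\mu n_\nu E(w_\mu,w_\nu)}$$
defines a semicharacter. Its restriction to $\Gamma_+$ is a character, since $E$ vanishes on $\Gamma_+\times\Gamma_+$. Characters of a subgroup extend to the whole group. Multiplying $\chi_0$ by a suitable character, we thus obtain a semicharacter $\chi$ of $\Gamma'$ with $\chi(w+\bar w)=\kappa(w)$. This says that $\chi(w)\chi(\bar w)=1$.

Pull $\chi$ back to $\Gamma$. The solutions of \eqref{eq:vartheta} form a space of dimension $\deg S\ge2$. By \eqref{eq:T}, this space is invariant under the antilinear involution $\vartheta\mapsto\vartheta^*$. It therefore contains linearly independent $\vartheta_1,\vartheta_2$ fixed by the involution. Take $\vartheta=\vartheta_1+i\vartheta_2$. \qed

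\subsection{Proof of Lemma \ref{lem:cofactor}}
Write $T_w=T^S_w$. By \eqref{eq:T}, the operators $T_{w_\mu}$ commute. We argue by induction on their number. Let $\mathcal E\ne\{0\}$ be a joint eigenspace of $T_{w_1},\dots,T_{w_{\nu-1}}$. For $\nu=1$ we take $\mathcal E=\cB_S$, which contains the constants. The space $\mathcal E$ is closed and invariant under $T_{w_\nu}$. A boundary point of the spectrum of $T_{w_\nu}|_{\mathcal E}$ is an approximate eigenvalue. So there are unit vectors $q_n$ and numbers $\lambda_\mu$ with
$$\|T_{w_\mu}q_n-\lambda_\mu q_n\|\to0,\qquad1\le\mu\le\nu .$$
Since $\|q\|=\sup_z|T_zq(0)|$, we can choose $z_n$ such that $q_n'=T_{z_n}q_n$ satisfies $|q'_n(0)|\ge\frac12$. By \eqref{eq:T}, the unit vectors $q_n'$ satisfy the same relations with $\lambda_\mu e^{2\pi iE_S(w_\mu,z_n)}$ in place of $\lambda_\mu$. Along a subsequence these numbers converge, and by Montel's theorem $q'_n$ converges locally uniformly. The limit belongs to $\cB_S$, does not vanish at $0$, and is a common eigenvector of $T_{w_1},\dots,T_{w_\nu}$. \qed

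\subsection{Proof of Lemma \ref{lem:chain}}
If $\eta\ge\gamma^2/2$, the bound is at least $2$ and there is nothing to prove. Otherwise $\tc_p\ne0$ for every anchor $p\in Z$, and we put $\tau_p=\sgn(c_p\overline{\tc_p})$, where $\sgn z=z/|z|$. We use the inequality $|\sgn z-\sgn z'|\le2|z-z'|/|z|$. For anchors $p,p'\in Z$ with $|p-p'|_P\le r$, it gives
$$|\tau_p-\tau_{p'}|=\big|\sgn(c_p\overline{c_{p'}})-\sgn(\tc_p\overline{\tc_{p'}})\big|\le2\eta/\gamma^2 .$$
For an anchor $p\in Z$ and any $k\in Z$ with $|k-p|_P\le r$,
$$|c_p|\,|c_k-\tau_p\tc_k|=\Big|c_k\overline{c_p}-\frac{|c_p|}{|\tc_p|}\,\tc_k\overline{\tc_p}\Big|\le\eta+\big||c_p|-|\tc_p|\big|\le\eta+\frac\eta\gamma .$$
So $|c_k-\tau_p\tc_k|\le2\eta/\gamma^2$. Summing along the chain proves the lemma with $\tau=\tau_{p_0}$. \qed

\begin{thebibliography}{99}
\bibitem{AG} R. Alaifari and P. Grohs, Phase retrieval in the general setting of continuous frames for Banach spaces, \emph{SIAM J. Math. Anal.} 49 (2017), 1895--1911.
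\bibitem{BCMN} A. S. Bandeira, J. Cahill, D. G. Mixon and A. A. Nelson, Saving phase: injectivity and stability for phase retrieval, \emph{Appl. Comput. Harmon. Anal.} 37 (2014), 106--125.
\bibitem{BBG} A. Baranov, Yu. Belov and K. Gr\"ochenig, Complete interpolating sequences for the Gaussian shift-invariant space, arXiv:2112.01248.
\bibitem{Bei} R. Beinert, Ambiguities in one-dimensional phase retrieval from magnitudes of a linear canonical transform, arXiv:1606.04804.
\bibitem{Beu} A. Beurling, \emph{The Collected Works of Arne Beurling}, Vol. 2, Birkh\"auser, 1989.
\bibitem{BL} C. Birkenhake and H. Lange, \emph{Complex Abelian Varieties}, 2nd ed., Springer, 2004.
\bibitem{CCD} J. Cahill, P. G. Casazza and I. Daubechies, Phase retrieval in infinite-dimensional Hilbert spaces, \emph{Trans. Amer. Math. Soc. Ser. B} 3 (2016), 63--76.
\bibitem{CC} Y. Chen and C. Cheng, Conjugate phase retrieval in shift-invariant spaces generated by a Gaussian, arXiv:2412.03807.
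\bibitem{CWX} C. Cheng, B. Wu and J. Xian, Stable phase retrieval from short-time linear canonical transforms of signals in Gaussian shift-invariant spaces, arXiv:2605.07842.
\bibitem{Gr} K. Gr\"ochenig, Phase-retrieval in shift-invariant spaces with Gaussian generator, \emph{J. Fourier Anal. Appl.} 26 (2020), Paper No. 52.
\bibitem{GRS} K. Gr\"ochenig, J. L. Romero and J. St\"ockler, Sampling theorems for shift-invariant spaces, Gabor frames, and totally positive functions, \emph{Invent. Math.} 211 (2018), 1119--1148.
\bibitem{GKR} P. Grohs, S. Koppensteiner and M. Rathmair, Phase retrieval: uniqueness and stability, \emph{SIAM Rev.} 62 (2020), 301--350.
\bibitem{GL1} P. Grohs and L. Liehr, Injectivity of Gabor phase retrieval from lattice measurements, \emph{Appl. Comput. Harmon. Anal.} 62 (2023); arXiv:2008.07238.
\bibitem{GL2} P. Grohs and L. Liehr, Stable Gabor phase retrieval in Gaussian shift-invariant spaces via biorthogonality, \emph{Constr. Approx.} 59 (2024); arXiv:2109.02494.
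\bibitem{Heil} C. Heil, History and evolution of the density theorem for Gabor frames, \emph{J. Fourier Anal. Appl.} 13 (2007), 113--166.
\bibitem{Jam} P. Jaming, Uniqueness results for the phase retrieval problem of fractional Fourier transforms of variable order, arXiv:1009.3418.
\bibitem{LS} Y. Li and W. Sun, Random phaseless sampling for causal signals in shift-invariant spaces: a zero distribution perspective, \emph{IEEE Trans. Signal Process.} 68 (2020).
\bibitem{Mar} S. Maretzke, A uniqueness result for propagation-based phase contrast imaging from a single measurement, \emph{Inverse Problems} 31 (2015); arXiv:1409.4794.
\bibitem{Mum} D. Mumford, \emph{Abelian Varieties}, Oxford University Press, 1970.
\bibitem{NPCM} K. A. Nugent, A. G. Peele, H. N. Chapman and A. P. Mancuso, Unique phase recovery for nonperiodic objects, \emph{Phys. Rev. Lett.} 91 (2003), 203902.
\bibitem{PS} B. Poonen and M. Stoll, The Cassels--Tate pairing on polarized abelian varieties, \emph{Ann. of Math.} 150 (1999), 1109--1149.
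\bibitem{Wel} M. Wellershoff, Phase retrieval of entire functions and its implications for Gabor phase retrieval, \emph{J. Funct. Anal.} 286 (2024).
\bibitem{Ziv} R. Ziv, A. Patsyk, Y. Lumer, Y. Sagi, Y. C. Eldar and M. Segev, Phase retrieval of vortices in Bose--Einstein condensates, \emph{Phys. Rev. A} 109 (2024), 043318.
\end{thebibliography}

\end{document}
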